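\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Thm}{\underline{\bf Theorem}}
\newtheorem{Lem}{\underline{\bf Lemma}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\MVN}{\mathrm{MVN}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\trans}{^{\rm T}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\refmark}{\par\vskip 2mm\noindent\hangindent=20pt\hangafter=1 }

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of Model Flexibility in\\[4pt]
Bayesian Multivariate Density Deconvolution}\\[12pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}
We revisit the problem of prior support in multivariate density deconvolution, where a random
vector $X$ is seen only through proxies $W$ carrying conditionally heteroscedastic errors of
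unknown law. Sarkar, Pati, Mallick and Carroll showed that the prior their model induces on the
density of $W$ has a large class of convolutions in its $L_1$ support. Their proof rests on
Kullback-Leibler approximation of the latent and the error densities and on spline approximation
of the variance functions. We give a short elementary proof of a stronger statement: the support
contains every density. The proof makes $X$ nearly constant and the variance functions nearly
one, and lets the error density approximate the target by itself. The same lemmas also give a
support theorem for the joint density of $X$ and any number of replicates.

\vskip 4mm\noindent
\underline{\bf Some Key Words}: Conditional heteroscedasticity, Density deconvolution,
$L_1$ support, Measurement errors, Normal mixtures, Scheff\'e's lemma.

\vskip 2mm\noindent
\underline{\bf Short Title}: Flexibility of Deconvolution Priors

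\section{Introduction}

In many applications the density of a random vector $X$ must be learned from error-prone proxies
$W$. A Bayesian analysis places priors on the law of $X$ and on the law of the errors, and these
induce a prior $\Pi_W$ on the density of $W$. The support of $\Pi_W$ describes which
distributions of a proxy the model is able to reproduce.

This article gives a short proof of the main theorem of Sarkar, et al.\ (2014a), their Theorem 1.
It states that the $L_1$ support of $\Pi_W$ in their multivariate model contains every density
generated by positive continuous variance functions and sufficiently regular latent and error
densities. We show that the support in fact consists of all densities on $\R^p$.

Bayesian deconvolution with conditionally heteroscedastic errors was developed in one dimension
by Staudenmayer, et al.\ (2008) and Sarkar, et al.\ (2014b). The only proof of the multivariate
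support theorem known to us is the original one, which uses seven lemmas. It adapts the
Kullback-Leibler (KL) approximations of Norets and Pelenis (2012) and Pelenis (2014), invokes
spline approximation theory, bounds prior moments of inverse covariance matrices, establishes
continuity of a KL-type integral under rescaling, and finally passes from KL to $L_1$. Roy and
Sarkar (2021) also proceed through KL support and spline approximation for a related model. Some
restriction on the targets is unavoidable along this route, since a density at finite KL
divergence from a finite normal mixture must have second moments (Nguyen, 2026).

Our proof needs none of these steps. It is well known that the law of a single proxy does not
determine how its variability is divided between $X$ and the error. To approximate that law, we
may therefore choose the most convenient division, and we assign all of the variability to the
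error. The true latent density and the true variance functions then play no role, and the only
function the splines have to reproduce is the constant one. We have not seen non-identifiability
used in this way for these priors.

The remaining ingredients are classical. Normal mixtures have long been known to be dense in
$L_1$; see Bacharoglou (2010) and Nguyen, et al.\ (2020), who also smooth first and then
discretize. Changing a mean by placing a small mass far away is the device of Bahadur and Savage
(1956), and the original proof likewise uses an extra component to balance the mean. The bound we
need for infinite loading matrices is a special case of the support result of Bhattacharya and
Dunson (2011). All of these are proved below in the form required.

Section \ref{sec:models} recalls the model and the priors. Section \ref{sec:flex} states the
results, and Section \ref{sec:disc} comments on their scope. Complete proofs are given in the
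Supplementary Materials, which follow the references.

\section{Deconvolution Models}\label{sec:models}

The model and the priors are those of Sections 2 and 5 of Sarkar, et al.\ (2014a). A proxy is
generated as
\[
W=X+S(X)\epsilon,\qquad S(x)=\diag\{s_1(x_1),\dots,s_p(x_p)\},
\]
where $X$ and the scaled error $\epsilon$ are independent with densities $f_X$ and $f_\epsilon$.
Writing $|\cdot|$ for the determinant of a matrix, we have
\begin{equation}\label{eq:fW}
f_{W|X}(w|x)=\frac{f_\epsilon\{S(x)^{-1}(w-x)\}}{|S(x)|},\qquad
f_W(w)=\int f_{W|X}(w|x)f_X(x)\,dx .
\end{equation}
The prior $\Pi_W$ on $f_W$ is induced by the three independent priors $\Pi_X$, $\Pi_\epsilon$
and $\Pi_V$ described next.

\subsection{Modeling the Densities $f_X$ and $f_\epsilon$}

Both densities are modeled by a random normal mixture
\begin{equation}\label{eq:mix}
g(z)=\textstyle\sum_{k=1}^K\pi_k\,\MVN_p(z\,|\,\mu_k,\Sigma_k).
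\end{equation}
As in the original theorem, every positive integer $K$ has positive prior probability. Given
$K$, three independent blocks are drawn: Dirichlet weights $(\pi_k)$, independent nonsingular
$\MVN_p(\mu_0,\Sigma_0)$ vectors $(Y_k)$, and covariance matrices $(\Sigma_k)$. The means are
\begin{equation}\label{eq:means}
\mu_k=Y_k\quad\text{under }\Pi_X,\qquad\quad
\mu_k=Y_k-\pi_k\frac{\sum_j\pi_jY_j}{\sum_j\pi_j^2}\quad\text{under }\Pi_\epsilon .
\end{equation}
The second formula realizes the original prior for the error means, which is the law of $(Y_k)$
conditioned on $R=\sum_j\pi_jY_j=0$. Indeed, given the weights, these $\mu_k$ are jointly normal
with $R$ and uncorrelated with it, hence independent of it, and they equal $Y_k$ when $R=0$.

There are two choices for the covariance matrices. In the mixture with inverse Wishart priors
(MIW), they are independent inverse Wishart matrices. In the mixture of latent factor analyzers
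(MLFA), $\Sigma_k=\Omega+\Lambda_k\Lambda_k\trans$ with $\Omega,\Lambda_1,\dots,\Lambda_K$
independent. Here $\Omega$ is diagonal with independent inverse gamma entries, and the entries of
$\Lambda_k$ are independent centered normals given their random precisions. The number of columns
of $\Lambda_k$ may be finite or infinite. In the latter case its squared entries are summable
almost surely, as they must be for $\Sigma_k$ to be defined. Everything below applies to both
choices.

\subsection{Modeling the Variance Functions}

On an interval $[A_\ell,B_\ell]$ with $A_\ell<B_\ell$, the $\ell$th variance function is
\begin{equation}\label{eq:spline}
s_\ell^2(t)=\textstyle\sum_{j=1}^{J_\ell}b_{j\ell}(t)\exp(\xi_{j\ell}),
\end{equation}
where the B-splines $b_{j\ell}$ of degree $q$ are nonnegative and sum to one. Under $\Pi_V$ the
$p$ functions are independent, and the coefficients have a Gaussian prior penalizing second
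differences. We use only that, given the knots, every nonempty open set of coefficient vectors
has positive mass. This is true of any proper version with a positive density. It is also true of
the improper penalty prior itself, for which `probability' below should be read as `mass'.

The splines are defined on $\X=\prod_\ell[A_\ell,B_\ell]$, whereas a normal mixture is positive
on all of $\R^p$, so (\ref{eq:fW}) requires a convention. One may take $f_X$ to be the mixture
restricted to $\X$ and renormalized. Alternatively, one may keep the mixture and extend each
$s_\ell$ to $\R$ in any positive measurable way. Our proofs cover both conventions. They also
cover errors independent of $X$: take $S\equiv I_p$ and $\X=\R^p$, and omit the event $E_V$.

\section{Model Flexibility}\label{sec:flex}

Let $\F$ be the set of all probability densities on $\R^p$. The $L_1$ support $L_1(\Pi)$ of a
prior $\Pi$ is the set of densities $f_0$ such that $\Pi(f:\norm{f-f_0}_1<\delta)>0$ for every
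$\delta>0$.

Sarkar, et al.\ (2014a) consider the class $\widetilde\F_W\subseteq\F$ obtained by inserting in
(\ref{eq:fW}) positive continuous functions $s_{0\ell}$, a density $f_{0X}$ on $\X$, and a mean
zero density $f_{0\epsilon}$. Each of the two densities is required to be almost everywhere
continuous, to have second moments, and to satisfy
$\int f_0(z)\log\{f_0(z)/\inf_{C_r(z)}f_0\}\,dz<\infty$ for some cubes $C_r(z)\ni z$ of a fixed
side $r$. Their Theorem 1 is the inclusion $\widetilde\F_W\subseteq L_1(\Pi_W)$.

We begin with approximation. Let $\phi_\sigma$ be the $\MVN_p(0,\sigma^2I_p)$ density, and let
$\M$ be the set of finite mixtures $\sum_k\pi_k\phi_\sigma(\cdot-\mu_k)$ with $\sigma>0$, all
$\pi_k>0$, and $\sum_k\pi_k\mu_k=0$. The first lemma says that the mean restriction costs nothing
in $L_1$.

\begin{Lem}\label{lem:dense}
$\M$ is dense in $\F$ for the $L_1$ distance.
\end{Lem}

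The next lemma turns approximation into prior probability, leaving room for small changes of
location and scale. For $a\in\R^p$ and $D=\diag(d_1,\dots,d_p)$ with all $d_\ell>0$, let
\[
T_{a,D}\,g(z)=|D|^{-1}g\{D^{-1}(z-a)\},
\]
the density of $a+DZ$ when $Z$ has density $g$.

\begin{Lem}\label{lem:mass}
Let $g$ be the random mixture (\ref{eq:mix}) under either $\Pi_X$ or $\Pi_\epsilon$. For every
$f_0\in\F$ and $\delta>0$, there are a constant $\eta>0$ and an event of positive probability on
which
\[
\norm{T_{a,D}\,g-f_0}_1<\delta\quad\text{whenever }\norm{a}<\eta
\text{ and }\max_\ell|\log d_\ell|<\eta .
\]
In particular, $\norm{g-f_0}_1<\delta$ on this event.
\end{Lem}

When $X$ is close to a point $x_0$ and $S$ is close to $I_p$, the vector $W-x_0$ is just such a
perturbation of $\epsilon$. This gives the main result.

\begin{Thm}\label{thm:main}
$L_1(\Pi_W)=\F$. In particular, $\widetilde\F_W\subseteq L_1(\Pi_W)$.
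\end{Thm}

The knots in Theorem \ref{thm:main} may be random or fixed, and their number is immaterial.

One may also ask for approximation of the joint law of $X$ and replicates
$W_i=X+S(X)\epsilon_i$, where $X,\epsilon_1,\dots,\epsilon_m$ are independent and each
$\epsilon_i$ has density $f_\epsilon$. Then $X$ can no longer be collapsed to a point, but Lemma
\ref{lem:mass} still does most of the work. The following complement is not needed for Theorem
\ref{thm:main}.

\begin{Thm}\label{thm:rep}
Suppose that, for each $\ell$, knot sequences of arbitrarily small mesh have positive prior
probability. Let $f_{0X}$ be any density on $\X$, let $f_{0\epsilon}\in\F$, and let each
$s_{0\ell}$ be positive and continuous on $[A_\ell,B_\ell]$. For every $m\geq1$, the resulting
density of $(X,W_1,\dots,W_m)$ belongs to the $L_1$ support of the prior induced on that joint
density.
\end{Thm}

The assumption on the knots holds for equidistant knots whose number has an unbounded prior. The
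original proof of the inclusion $\widetilde\F_W\subseteq L_1(\Pi_W)$ also relies on arbitrarily
fine knots.

\section{Discussion}\label{sec:disc}

The proof of Theorem \ref{thm:main} shows that the large support of $\Pi_W$ comes from the error
model. It is therefore not, by itself, evidence that the model can separate $X$ from the errors.
Theorem \ref{thm:rep} is more informative in that respect, since it approximates the latent
density and the law of the replicates simultaneously. Both results concern $L_1$ support only. We
have not reproved the KL support lemmas of Sarkar, et al.\ (2014a), which remain of separate
interest for posterior consistency.

\section*{References}

\refmark Bacharoglou, A. G. (2010). Approximation of probability distributions by convex mixtures
of Gaussian measures. {\it Proceedings of the American Mathematical Society}, 138, 2619-2628.

\refmark Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical
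procedures in nonparametric problems. {\it Annals of Mathematical Statistics}, 27, 1115-1122.

\refmark Bhattacharya, A. and Dunson, D. B. (2011). Sparse Bayesian infinite factor models.
{\it Biometrika}, 98, 291-306.

\refmark de Boor, C. (1978). {\it A Practical Guide to Splines}. New York: Springer.

\refmark Folland, G. B. (1999). {\it Real Analysis: Modern Techniques and Their Applications}
(2nd ed.). New York: Wiley.

\refmark Nguyen, H. D. (2026). Characterisations of Kullback-Leibler approximation by finite
Gaussian mixtures. arXiv:2604.10899.

\refmark Nguyen, T., Chamroukhi, F., Nguyen, H. D. and McLachlan, G. J. (2020). Approximation of
probability density functions via location-scale finite mixtures in Lebesgue spaces.
arXiv:2008.09787.

\refmark Norets, A. and Pelenis, J. (2012). Bayesian modeling of joint and conditional
distributions. {\it Journal of Econometrics}, 168, 332-346.

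\refmark Pelenis, J. (2014). Bayesian regression with heteroscedastic error density and
parametric mean function. {\it Journal of Econometrics}, 178, 624-638.

\refmark Roy, A. and Sarkar, A. (2021). Bayesian semiparametric multivariate density
deconvolution via stochastic rotation of replicates. arXiv:2107.06436.

\refmark Sarkar, A., Pati, D., Mallick, B. K. and Carroll, R. J. (2014a). Bayesian semiparametric
multivariate density deconvolution. arXiv:1404.6462. Journal version, with A. Chakraborty:
{\it Journal of the American Statistical Association} (2018), 113, 401-416. Section and theorem
numbers refer to the arXiv version.

\refmark Sarkar, A., Mallick, B. K., Staudenmayer, J., Pati, D. and Carroll, R. J. (2014b).
Bayesian semiparametric density deconvolution in the presence of conditionally heteroscedastic
measurement errors. {\it Journal of Computational and Graphical Statistics}, 23, 1101-1125.

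\refmark Scheff\'e, H. (1947). A useful convergence theorem for probability distributions.
{\it Annals of Mathematical Statistics}, 18, 434-438.

\refmark Staudenmayer, J., Ruppert, D. and Buonaccorsi, J. P. (2008). Density estimation in the
presence of heteroscedastic measurement error. {\it Journal of the American Statistical
Association}, 103, 726-736.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\LARGE Supplementary Materials}\end{center}

\section{Proofs of the Results of Section \ref{sec:flex}}

We use two textbook facts. The first is Scheff\'e's lemma: if probability densities converge
pointwise to a probability density, they converge to it in $L_1$ (Scheff\'e, 1947). The second is
that $\norm{f*\phi_\sigma-f}_1\to0$ as $\sigma\to0$ for every integrable $f$ on $\R^p$ (Folland,
1999, Theorem 8.14).

\subsection{Proof of Lemma \ref{lem:dense}}

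Let $Z$ have density $f_0\in\F$, and let $\delta>0$. Fix $\sigma$ with
$\norm{f_0*\phi_\sigma-f_0}_1<\delta$. Take random vectors $Z_n\to Z$, each with finitely many
values. By bounded convergence, the finite mixtures $h_n(z)=E\phi_\sigma(z-Z_n)$ converge
pointwise to $E\phi_\sigma(z-Z)=f_0*\phi_\sigma(z)$. By Scheff\'e's lemma, some $h=h_n$ satisfies
$\norm{h-f_0}_1<\delta$. Let $c$ be the mean of $h$. For $0<t<1$, the mixture
\[
(1-t)\,h+t\,\phi_\sigma\{\,\cdot+(1-t)c/t\}
\]
has mean zero, so it belongs to $\M$. It is within $2t$ of $h$, and hence within $\delta$ of $f_0$
when $t$ is small. \qed

\subsection{Proof of Lemma \ref{lem:mass}}

By Lemma \ref{lem:dense}, choose
$g^\star=\sum_{k=1}^K\pi_k^\star\phi_\sigma(\cdot-\mu_k^\star)\in\M$ with
$\norm{g^\star-f_0}_1<\delta$. Condition on this value of $K$, which has positive probability.
Write $g_\theta$ for the mixture that (\ref{eq:mix}) and (\ref{eq:means}) assign to
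$\theta=(\pi_k,Y_k,\Sigma_k)_{k\le K}$, and put
$\theta^\star=(\pi_k^\star,\mu_k^\star,\sigma^2I_p)_{k\le K}$. Since
$\sum_k\pi_k^\star\mu_k^\star=0$, both formulas in (\ref{eq:means}) give
$g_{\theta^\star}=g^\star$.

For each $z$, the value $T_{a,D}\,g_\theta(z)$ is continuous in $(a,D,\theta)$. By Scheff\'e's
lemma, so is $\norm{T_{a,D}\,g_\theta-f_0}_1$. This distance is below $\delta$ at
$(0,I_p,\theta^\star)$. Hence, for some $\eta>0$ and some neighborhood $U$ of $\theta^\star$, it
is below $\delta$ whenever $\norm{a}<\eta$, $\max_\ell|\log d_\ell|<\eta$ and $\theta\in U$.

It remains to check that the event $\{\theta\in U\}$ has positive probability. The three blocks of
$\theta$ are independent, and the Dirichlet, normal and inverse Wishart densities are positive.
This settles the MIW case. In the MLFA case, $\Omega$ falls in any neighborhood of $\sigma^2I_p$
with positive probability. By independence, it suffices to show that
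$\mathrm{trace}(\Lambda_k\Lambda_k\trans)<\rho$ has positive probability for each $k$ and
$\rho>0$. Given the precisions, this trace is a finite or almost surely convergent sum of squares
of independent centered normals. Some tail of the sum is therefore below $\rho/2$ with positive
probability. Independently, the finitely many remaining terms total less than $\rho/2$ with
positive probability. Averaging over the precisions finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Fix $f_0\in\F$, $\delta>0$ and an interior point $x_0$ of $\X$. We choose one event of positive
probability for each of the three priors.

\begin{enumerate}
\item Apply Lemma \ref{lem:mass} to $\Pi_\epsilon$ and the density $f_0(\cdot+x_0)$, obtaining
$\eta$ and an event $E_\epsilon$. Decrease $\eta$ so that the ball
$N=\{x:\norm{x-x_0}<\eta\}$ lies in $\X$.

\item Let $E_V$ be the event that all $|\xi_{j\ell}|<\eta$. On $E_V$, (\ref{eq:spline}) is a
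convex combination of numbers in $(e^{-\eta},e^{\eta})$, so $|\log s_\ell|<\eta$ on
$[A_\ell,B_\ell]$.

\item Apply Lemma \ref{lem:mass} to $\Pi_X$ and the uniform density on $N$, obtaining an event
$E_X$ on which the mixture has mass less than $\delta$ outside $N$. Restricting to $\X$ and
renormalizing can only increase the mass of $N$, so $\int_{N^c}f_X<\delta$ on $E_X$.
\end{enumerate}

By independence, $E_\epsilon\cap E_V\cap E_X$ has positive probability. On this event, every
$x\in N$ satisfies
\[
\norm{f_{W|X}(\cdot|x)-f_0}_1=\norm{T_{x-x_0,\,S(x)}\,f_\epsilon-f_0(\cdot+x_0)}_1<\delta .
\]
Since any two densities are at distance at most $2$,
\[
\norm{f_W-f_0}_1\le\int\norm{f_{W|X}(\cdot|x)-f_0}_1\,f_X(x)\,dx
\le\delta+2\int_{N^c}f_X<3\delta .
\]
As $\delta$ was arbitrary, $f_0\in L_1(\Pi_W)$. \qed

\subsection{Proof of Theorem \ref{thm:rep}}

Fix $\delta>0$. Apply Lemma \ref{lem:mass} to $\Pi_\epsilon$ and $f_{0\epsilon}$, obtaining $\eta$
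and an event $E_\epsilon$. Apply it also to $\Pi_X$ and $f_{0X}$, obtaining an event $E_X$ on
which the mixture $g$ satisfies $\norm{g-f_{0X}}_1<\delta$. Restricting to $\X$ and renormalizing
moves $g$ by $2\int_{\X^c}g<2\delta$ in $L_1$. Thus $\norm{f_X-f_{0X}}_1<3\delta$ on $E_X$ under
either convention.

For the splines we use Schoenberg's device of taking function values as coefficients (see de
Boor, 1978). The support of $b_{j\ell}$ spans at most $q+1$ knot intervals. By uniform
continuity, we can choose knots of positive prior probability such that $\log s_{0\ell}^2$ varies
by less than $\eta$ on each support. Pick $t_{j\ell}$ in the support of $b_{j\ell}$. Let $E_V$ be
the event that these knots are drawn and that
$|\xi_{j\ell}-\log s_{0\ell}^2(t_{j\ell})|<\eta$ for all $j$ and $\ell$. On $E_V$, each ratio
$s_\ell^2(t)/s_{0\ell}^2(t)$ is a convex combination of numbers in $(e^{-2\eta},e^{2\eta})$, so
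$|\log(s_\ell/s_{0\ell})|<\eta$ on $[A_\ell,B_\ell]$.

The event $E_\epsilon\cap E_V\cap E_X$ has positive probability. Let $S_0$ and $f_{0W|X}$ be
formed from $s_{0\ell}$ and $f_{0\epsilon}$ as in Section \ref{sec:models}. On this event, for
every $x\in\X$, the substitution $w=x+S_0(x)z$ gives
\[
\norm{f_{W|X}(\cdot|x)-f_{0W|X}(\cdot|x)}_1
=\norm{T_{0,\,S_0(x)^{-1}S(x)}\,f_\epsilon-f_{0\epsilon}}_1<\delta .
\]
We finish with the triangle inequality, as in the last step of the original proof. In the joint
density $f_X(x)\prod_{i=1}^m f_{W|X}(w_i|x)$, first replace $f_X$ by $f_{0X}$, which changes it by
less than $3\delta$ in $L_1$. Then replace the $m$ conditional densities by $f_{0W|X}$ one at a
time. Since $f_{0X}$ vanishes outside $\X$, each replacement changes it by at most $\delta$. The
total distance is less than $(m+3)\delta$, and $\delta$ was arbitrary. \qed

\end{document}
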